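# Markov Chain Mirror Descent with a Network-Free Leading Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model walks over a network of $n$ nodes according to a Markov chain and receives one stochastic subgradient per visit. For Lipschitz convex losses, the best known error after $T$ hops is of order $GR\sqrt{\tau/T}$, where $\tau$ is the mixing time. We remove the network from the leading term, without assuming smoothness or similarity of the local losses. A drift-corrected mirror descent that does not know the chain has error $O(GR/\sqrt T+GRH\log n/T)$, where $H$ is the hitting time. When the chain is known, a second method has error $O(GR/\sqrt T+GR\Gamma/T)$, where $\Gamma\le 2H$ is an explicit norm of the chain's deviation matrix. For every irreducible chain with uniform stationary distribution and every $T\ge H$, the first term is optimal up to a constant and the second up to $O(\sqrt{\log n})$. The upper bounds extend to general norms and to strongly convex and weakly convex losses.

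**Keywords:** Markov chain, mirror descent, data federation, non-smooth optimization, minimax rate.

## 1 Introduction

In random-walk learning, a model is passed between neighbouring nodes, and each node updates it with private data. Zhao [1] studies mirror descent in this setting. The main result there is an $O(1/\sqrt T)$ rate for smooth convex losses, with constants that depend on the chain. Rates of $O(\ln T/T)$ and $O(\ln T/\sqrt T)$ are stated for strongly convex and non-convex losses.

The exponent $1/2$ cannot be improved, so the question is what the network costs. For general Lipschitz losses, existing bounds multiply the independent-sampling complexity $G^2R^2/\varepsilon^2$ by the mixing time, or by the number of nodes. On a ring, these factors are $n^2$ and $n$. Variance reduction avoids this cost, but it relies on smoothness or on proximal oracles.

We show that on a finite network the cost is additive and of order $1/\varepsilon$.

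- **Unknown chain (Theorem 1).** $O(G^2R^2/\varepsilon^2+H\log n\cdot GR/\varepsilon)$ hops suffice. Every node stores, and every hop transmits, a constant number of vectors.
- **Known chain (Theorem 2).** The factor $H\log n$ improves to a parameter $\Gamma$, which can be polynomially smaller. The chain may be periodic or non-reversible.
- **Lower bound (Theorem 3).** Up to $O(\sqrt{\log n})$, $\Gamma$ is the right parameter for each individual chain.

The idea behind both methods is to apply convexity separately at each node. The iterates seen by different nodes need not be close. It is enough that their *time averages* are close, and a linear correction to the subgradients enforces this cheaply.

## 2 Related Work

### 2.1 Markov Chain Gradient Descent

Ergodic mirror descent [2] has error $\tilde O(GR\sqrt{\tau/T})$, and Dorfman and Levy [3] obtain this rate without knowing $\tau$. The rate is optimal over general ergodic data [2]. That lower bound does not apply to a fixed finite network in which the current node is observed and local samples are drawn afresh, which is the setting of [1] and of this paper.

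Accelerated methods for smooth objectives [4, 5] keep $\tau$ in the statistical term. Recent work on mirror descent treats iterate-dependent chains [6] and non-ergodic chains with unbounded noise [7]. Fort, Juditsky and Liang [8] recover the leading term of independent sampling. They assume Lipschitz conditional gradient fields that vanish at the optimum. We allow non-smooth losses with unrelated minimizers.

| Method | Smoothness needed | Convex error after $T$ hops |
|---|---|---|
| MarchOn [1] | yes | $O(1/\sqrt T)$, chain-dependent constant |
| EMD [2], MAG [3] | no | $\tilde O(GR\sqrt{\tau/T})$ |
| **Theorem 1** | no | $O(GR/\sqrt T+GRH\log n/T)$ |
| **Theorem 2** | no | $O(GR/\sqrt T+GR\Gamma/T)$ |
| **Theorem 3**, $T\ge H$ | non-smooth class | $\Omega\big(GR/\sqrt T+GR\Gamma/(T\sqrt{\log n})\big)$ |

*Table 1. Rates in the Euclidean norm. For our results, hops are counted in expectation.*

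### 2.2 Optimization in Federated Setting

For smooth losses, Even [9] gives a variance-reduced random-walk method and lower bounds in terms of the hitting time.

For non-smooth losses, the closest methods are communication sliding by Lan, Lee and Zhou [10] and the primal-dual method of Scaman et al. [11]. They use $O(1/\varepsilon)$ synchronous rounds and $O(1/\varepsilon^2)$ subgradients *at every node*, hence $O(n/\varepsilon^2)$ in total. Our first method takes from them the combination of dual variables with a proximal anchor. Its corrections also resemble those of SCAFFOLD [12]. The difference is that one inner iterate is handed from node to node, so the $1/\varepsilon^2$ term is paid once for the whole network.

Our second method builds the classical Poisson-equation argument [13] into the update, and uses an exact stopping rule in the spirit of [14]. The lower bound combines alternating chain functions [15, 11, 9] with the flat regions, random rotations and orthogonal copies of Woodworth and Srebro [16]. Its new ingredient is the placement and weighting of the copies for an arbitrary chain.

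## 3 Corrected Mirror Descent On Data Federation

### 3.1 Problem Settings

Let $\mathcal V$ be a set of $n\ge2$ nodes and let $\mathcal X\subset\mathbb R^d$ be compact and convex. The problem is
$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{v\in\mathcal V}f_v(x).$$
A *hop* is one transition of a Markov chain with matrix $P$. A method sees the current node but cannot steer the walk. It may make one oracle query per visit, or pass the model on without a query. Every hop is counted.

We use the following notation.

- $x^*$ is a minimizer and $f^*=f(x^*)$.
- $\|\cdot\|$ is a norm with dual $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. We assume $|x|\le\|x\|\le\kappa|x|$, so that $|y|\le\kappa\|y\|_*$. In the Euclidean case $\kappa=1$. By John's theorem, every norm admits $\kappa\le\sqrt d$ in suitable coordinates.
- $\Phi$ is continuously differentiable and $1$-strongly convex for $\|\cdot\|$. Its Bregman divergence is $B(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle$.
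- Update $t$ takes place at node $v_t$. It uses a stochastic subgradient $g_t$ of $f_{v_t}$ at $x_{t-1}$ and produces $x_t$. We put $\Delta_t=x_t-x_{t-1}$.
- After $T$ updates, the output is $\bar x=\frac1T\sum_{t=1}^Tx_t$.

Let $\pi=\mathbf 1/n$ and $\Pi=\mathbf 1\mathbf 1^\top/n$. For irreducible, doubly stochastic $P$, the *deviation matrix* $Z=(I-P+\Pi)^{-1}-\Pi$ has zero row and column sums, and
$$(I-P)Z=Z(I-P)=I-\Pi. \tag{1}$$
Let $h(u,v)$ be the mean time to hit $v$ from $u$, with $h(v,v)=0$, and let $H=\max_{u,v}h(u,v)$. Define
$$\|A\|_\diamond=\inf_w\max_u\Big(\sum_v\frac{A_{uv}^2}{w_v}\Big)^{1/2},\qquad \Gamma=\max\{\|Z\|_\diamond,\|Z^\top\|_\diamond\},$$
where $w$ ranges over positive probability vectors. By (1), no column of $Z$ vanishes, so the infimum for $Z$ is attained at some $w^*$.

### 3.2 Algorithms

**Algorithm 1 (unknown chain).** The inputs are the number of rounds $M$, a quota $k$ and a step size $\eta$. Put $s=nk$ and $T=Ms$. Initialize $c_v=0$ for all $v$, and $x_r=x_0$ for $r\le0$. Let $I_j=\{(j-1)s+1,\dots,js\}$. For $j=1,\dots,M$:

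1. Follow the walk until every node has been visited $k$ times in this round. At each of its first $k$ visits, a node performs the next update
$$x_t=\operatorname*{argmin}_{x\in\mathcal X}\ \eta\langle g_t+c_{v_t},x\rangle+B(x,x_{t-1})+\frac1{s^2}\sum_{r\in I_{j-1}}B(x,x_r).$$
At later visits it only forwards the model.
2. Let $\bar x^j$ be the average of the round's iterates, and $\bar x_v^j$ the average of those produced at $v$. For every $v$, set
$$c_v\leftarrow c_v+\frac{\bar x_v^j-\bar x^j}{\eta s}.$$

The anchor in step 1 depends on the previous round only through the average of $\nabla\Phi(x_r)$. Node $v$ can perform step 2 at its first visit in the next round. Thus the method needs $O(1)$ vectors per node and per hop, and no synchronization.

The second method uses forecasts of future visits. It begins each block of updates with a *reset*: the model is forwarded until its position is exactly uniform and independent of the past. Lemma 5 does this in at most $16\Gamma$ expected hops.

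**Algorithm 2 (known chain).** Put $s=\lceil\Gamma\rceil$ and $w=(w^*+\pi)/2$. The inputs are $T=Ms$ and step sizes $\eta,\gamma$. Define the blocks $I_j$ as above, and write $r\sim t$ when $r$ and $t$ lie in the same block. For each $j=1,\dots,M$, perform a reset. Then, for $t\in I_j$:

1. Compute the expected remaining visits in the block, including the present one:
$$N_t(v)=\sum_{i=0}^{js-t}(P^i)_{v_tv}.$$
Put $N_t^+=N_t-e_{v_t}$ if $t<js$, put $N_t^+=s\pi$ if $t=js<T$, and put $N_T^+=0$.
2. Form the correction $b_t=\sum_v\big[N_t(v)c_t(v)-N_t^+(v)c_{t+1}(v)\big]$, where
$$c_t(v)=\frac{\gamma}{w_v}\sum_{1\le r\le t-2}(1+\mathbf 1\{r\sim t\})\,N_r(v)\Delta_r.$$
3. Set $x_t=\operatorname{argmin}_{x\in\mathcal X}\ \eta\langle g_t+b_t,x\rangle+B(x,x_{t-1})$, and make one hop.

The update is explicit, because $c_{t+1}$ uses only $\Delta_1,\dots,\Delta_{t-1}$. This method carries tables of $O(nd)$ numbers. It minimizes the number of hops at the expense of message size.

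## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Markov chain).** $P$ is irreducible, with uniform stationary distribution. The initial node is arbitrary.

**Assumption 2 (Losses and oracle).** Each $f_v$ is convex and $G$-Lipschitz on $\mathcal X$. A query at $(v,x)$ returns $g_v(x;\zeta)$, where $g_v$ is measurable and the sample $\zeta$ is drawn afresh, independently of the walk. The mean $g_v(x)=\mathbb E\,g_v(x;\zeta)$ is a subgradient of $f_v$ at $x$, and $\mathbb E\|g_v(x;\zeta)\|_*^2\le G^2$.

**Assumption 3 (Initial point).** $B(x^*,x_0)\le R^2$.

Compared with [1], we drop smoothness and aperiodicity. Our $G^2$ combines the squared gradient bound and the local variance used there.

### 4.2 Convergence Rate

We do not use the regret-to-convergence inequality of [1, Theorem 1], which fails in general. Take two nodes with losses $x$ and $-x$ on $[-1,1]$ and a chain that rarely switches. Playing the minimizer of the last observed loss gives negative regret, although $f\equiv0$.

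#### 4.2.1 Convex Loss

**Theorem 1 (Unknown chain).** *Under Assumptions 1–3, Algorithm 1 with $\eta=2R/(G\sqrt{4T+\kappa^2s^2})$ satisfies*
$$\mathbb Ef(\bar x)-f^*\le\frac{4GR}{\sqrt T}+\frac{2\kappa GR}{M}.$$
*It uses at most $3T+2MH\ln(2n)$ hops in expectation.*

**Corollary 1.** *For $0<\varepsilon\le GR$, take $M=\lceil4\kappa GR/\varepsilon\rceil$ and $k=\lceil64G^2R^2/(\varepsilon^2nM)\rceil$. These choices do not depend on $P$. The expected error is at most $\varepsilon$, and the expected number of hops is*
$$O\Big(\frac{G^2R^2}{\varepsilon^2}+\kappa H\log n\,\frac{GR}{\varepsilon}\Big).$$

This follows from $64G^2R^2/\varepsilon^2\le T\le64G^2R^2/\varepsilon^2+nM$ and from $H\ge n-1$. The latter holds because the mean return time to a node is $n$.

**Remark 1.** For a cyclic order and exact subgradients, Algorithm 1 is deterministic and skips no visit. In the Euclidean case it minimizes a non-smooth finite sum with $O(G^2R^2/\varepsilon^2+nGR/\varepsilon)$ subgradient calls. The usual bound for the incremental subgradient method is $O(nG^2R^2/\varepsilon^2)$. Our two terms match the high-dimensional lower bounds for deterministic methods, namely $\Omega(G^2R^2/\varepsilon^2)$ [17] and $\Omega(nGR/\varepsilon)$ [16].

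**Theorem 2 (Known chain).** *Under Assumptions 1–3, put $Q=6\Gamma$ and run Algorithm 2 with*
$$\eta=\frac{R}{G\sqrt{4T+30\kappa^2Q^2}},\qquad\gamma=\frac1{12\eta Q^2}.$$
*It uses at most $17T$ hops in expectation, and*
$$\mathbb Ef(\bar x)-f^*\le\frac{4GR}{\sqrt T}+\frac{66\,\kappa GR\,\Gamma}{T}.$$

The next theorem shows that the second term is needed, even with many queries per visit.

**Theorem 3 (Lower bound for every chain).** *There is an absolute constant $c>0$ with the following property. Fix $P$ satisfying Assumption 1, $G,R>0$, $T\ge H$ and an integer $q\ge1$. Let $d$ be sufficiently large, let $\mathcal X$ be the Euclidean ball of radius $R$, and let $\Phi=|\cdot|^2/2$ and $x_0=0$. Start the walk from $\pi$.*

*Consider any randomized method that may know $P$, makes at most $q$ queries in $\mathcal X$ per visit, and outputs $\hat x\in\mathcal X$ after at most $T$ expected hops on every instance. Then some instance satisfying Assumptions 2–3, with exact subgradients, has*
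$$\mathbb Ef(\hat x)-f^*\ge\frac{c\,GR\,\Gamma}{T\sqrt{\log n}}.$$
*If $q=1$, some instance satisfying Assumptions 2–3 has $\mathbb Ef(\hat x)-f^*\ge cGR/\sqrt T$.*

**Remark 2 (Size of $\Gamma$).** Lemma 4 gives $\Gamma\le2H$. If $P$ is symmetric and vertex-transitive, with eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$, then uniform weights in the definition of $\Gamma$ and in (10) give $\Gamma^2=\sum_{i\ge2}(1-\lambda_i)^{-2}$.

- On a ring, $\Gamma\asymp n^2$. The hop bound falls from $\tilde O(n^2G^2R^2/\varepsilon^2)$ to $O(G^2R^2/\varepsilon^2+n^2GR/\varepsilon)$.
- For $P=(1-1/\tau)I+\Pi/\tau$, we have $\Gamma=\tau\sqrt{n-1}$, while $H=\tau n$.

For short horizons $T<\Gamma^2/\tau$, the bound of [2] can still be the smaller one.

#### 4.2.2 Strongly Convex Loss

Let $\Lambda=H\log n$ for Algorithm 1 and $\Lambda=\Gamma$ for Algorithm 2.

**Corollary 2.** *Suppose also that $f(x)-f^*\ge\mu B(x^*,x)$ on $\mathcal X$. This holds when $f$ is $\mu$-strongly convex and $\Phi=|\cdot|^2/2$. For $\varepsilon\le G^2/\mu$, restarting either algorithm gives expected error $\varepsilon$ within*
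$$O\Big(\frac{G^2}{\mu\varepsilon}+\frac{\kappa\Lambda G}{\sqrt{\mu\varepsilon}}\Big)$$
*expected hops.*

The corresponding rate is $O\big(G^2/(\mu T)+\kappa^2\Lambda^2G^2/(\mu T^2)\big)$. Its leading term contains neither $\ln T$ nor a network parameter.

#### 4.2.3 Non-convex Loss

Use the Euclidean setup, and allow any closed convex $\mathcal X$. In Assumption 2, replace convexity by convexity of $f_v+\frac L2|\cdot|^2$, with $g_v(x)+Lx$ a subgradient of this function. This covers $L$-smooth losses. As in [18], we measure stationarity by the gradient of the Moreau envelope:
$$\mathcal G(y)=2L(y-\hat y),\qquad \hat y=\operatorname*{argmin}_{x\in\mathcal X}f(x)+L|x-y|^2.$$
For $L$-smooth $f$ on $\mathbb R^d$, we have $|\nabla f(y)|\le\frac32|\mathcal G(y)|$.

**Corollary 3.** *Let $f(x_0)-\inf_{\mathcal X} f\le F_0$ and $\varepsilon^2\le\min\{G^2,LF_0\}$. A point $y$ with $\mathbb E|\mathcal G(y)|^2\le\varepsilon^2$ can be found within*
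$$O\Big(\frac{LF_0G^2}{\varepsilon^4}+\frac{\Lambda LF_0G}{\varepsilon^3}\Big)$$
*expected hops.*

## 5 Conclusion

On a finite network, corrected mirror descent attains the leading term of independent sampling for all Lipschitz convex losses. In the Euclidean case with $T\ge H$, the remaining cost is $GR\Gamma/T$, up to a factor $O(\sqrt{\log n})$. Three questions remain open: whether this factor can be removed, whether $\Gamma$ is attainable with short messages and an unknown chain, and whether $\kappa$ is needed in the second term.

## Appendix

The lemmas used below are proved in Section A.5.

### A.1 Proof of Theorem 1

Put $\gamma=1/(\eta s)$, $d_v^j=\bar x_v^j-\bar x^j$ and $D_v=\sum_jd_v^j$. During round $j$ the corrections are $c_v^j=\gamma\sum_{i<j}d_v^i$, and they sum to zero over $v$. Hence
$$\sum_j\sum_{t\in I_j}\langle c^j_{v_t},x_t-x^*\rangle=k\sum_{j,v}\langle c_v^j,d_v^j\rangle=\frac{k\gamma}2\sum_v|D_v|^2-\frac{k\gamma}2\sum_{j,v}|d_v^j|^2. \tag{2}$$

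Apply Lemma 1 to each update and sum. The terms $B(x^*,\cdot)$ from the ordinary proximal term telescope over updates, and those from the anchor telescope over rounds. Each group leaves at most $R^2$. Therefore
$$\sum_j\sum_{t\in I_j}\langle g_t+c^j_{v_t},x_t-x^*\rangle\le\frac{2R^2}\eta-\sum_t\frac{\|\Delta_t\|^2}{2\eta}-\frac1{2\eta s^2}\sum_j\sum_{t\in I_j}\sum_{r\in I_{j-1}}|x_t-x_r|^2. \tag{3}$$

Since $\bar x^j$ is the mean of the points $\bar x_v^j$, every $z$ satisfies
$$k\sum_v|d_v^j|^2\le k\sum_v|\bar x_v^j-z|^2\le\sum_{t\in I_j}|x_t-z|^2.$$
Taking $z=x_r$ shows that the last term of (3) is at most $-\frac{k\gamma}2\sum_{j,v}|d_v^j|^2$. Subtract (2) from (3), and use Lemma 2 with $\lambda=1/(2\eta)$. Since $\sum_tf_{v_t}(x^*)=Tf^*$, we get
$$\mathbb E\Big[\sum_tf_{v_t}(x_t)+\frac{k\gamma}2\sum_v|D_v|^2\Big]-Tf^*\le\frac{2R^2}\eta+2\eta G^2T. \tag{4}$$

Let $a_v=g_v(\bar x)$, so that $|a_v|\le\kappa G$. We have $\sum_{t:v_t=v}(x_t-\bar x)=kD_v$. Convexity and Young's inequality give, on every sample path,
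$$\sum_tf_{v_t}(x_t)\ge Tf(\bar x)+k\sum_v\langle a_v,D_v\rangle\ge Tf(\bar x)-\frac{s\kappa^2G^2}{2\gamma}-\frac{k\gamma}2\sum_v|D_v|^2.$$
Together with (4), this yields
$$T\big(\mathbb Ef(\bar x)-f^*\big)\le\frac{2R^2}\eta+\frac{\eta G^2}2(4T+\kappa^2s^2)=2GR\sqrt{4T+\kappa^2s^2}.$$
The error bound follows because $s/T=1/M$. Lemma 3 bounds the number of hops. ∎

### A.2 Proof of Theorem 2

Let $\mathcal F_t$ be the history up to the computation of $x_t$. The Markov property and the resets give
$$N_t=\mathbb E\Big[\sum_{r=t}^{js}e_{v_r}\,\Big|\,\mathcal F_t\Big]\quad(t\in I_j),\qquad\mathbb E\Big[\sum_{t\in I_j}e_{v_t}\,\Big|\,\mathcal F_{(j-1)s}\Big]=s\pi. \tag{5}$$
They also give $N_t^+=\mathbb E[N_{t+1}\mid\mathcal F_t]$ for $t<T$.

For tables indexed by nodes, write $\langle A,A'\rangle_w=\sum_v\langle A(v),A'(v)\rangle/w_v$, with norm $|\cdot|_w$. Define
$$\xi_t(v)=N_t(v)\Delta_t,\qquad D_j=\sum_{t\in I_j}\xi_t,\qquad D=\sum_jD_j,\qquad\Psi=\frac\gamma2\Big(|D|_w^2+\sum_j|D_j|_w^2\Big).$$

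**Step 1: size of the forecasts.** By (1), $\sum_{i<m}P^i=m\Pi+Z-P^mZ$. Each row of $Z$ has $|\cdot|_w$-norm at most $\sqrt2\,\Gamma$. The same holds for the rows of $P^mZ$, which are convex combinations of rows of $Z$. Also $|\pi|_w\le\sqrt2$, and $s\le2\Gamma$ by Lemma 4. Thus $|N_t|_w\le4\sqrt2\,\Gamma\le Q$, and $|\xi_t|_w\le Q\|\Delta_t\|$.

**Step 2: from visited losses to the objective.** We claim that
$$T\,\mathbb Ef(\bar x)\le\mathbb E\sum_tf_{v_t}(x_t)+\mathbb E\Psi+\frac{5\kappa^2G^2}{2\gamma}. \tag{6}$$

Let $a_v=g_v(\bar x)$ and $\ell_v(x)=f_v(\bar x)+\langle a_v,x-\bar x\rangle$. Write $\bar a$ and $\bar\ell$ for their averages over $v$. Then $Tf(\bar x)=\sum_t\bar\ell(x_t)$.

The functions $\ell_v$ depend on the whole trajectory. Let $\ell_v^j$ be the affine function obtained by conditioning the coefficients of $\ell_v$ on $\mathcal F_{js}$. It is still a minorant of $f_v$. Its slope $a_v^j$ is a martingale in $j$, so
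$$\sum_j\mathbb E|a_v^j-a_v^{j-1}|^2\le\mathbb E|a_v|^2\le\kappa^2G^2. \tag{7}$$

Fix a block $j$ and put $z=x_{(j-1)s}$. Expand $x_t-z=\sum_{r\in I_j,\,r\le t}\Delta_r$. Both $a_v^{j-1}$ and $\Delta_r$ are $\mathcal F_r$-measurable, so (5) gives
$$\mathbb E\sum_{t\in I_j}f_{v_t}(x_t)\ge\mathbb E\sum_{t\in I_j}\ell^{j-1}_{v_t}(x_t)=s\,\mathbb E\bar\ell(z)+\mathbb E\sum_v\langle a_v^{j-1},D_j(v)\rangle.$$
On the other hand, $\sum_vN_r(v)=js-r+1$, and therefore
$$\sum_{t\in I_j}\bar\ell(x_t)=s\bar\ell(z)+\sum_v\langle\bar a,D_j(v)\rangle.$$
Since $D_j$ is $\mathcal F_{js}$-measurable, $\mathbb E\langle a_v^j,D_j(v)\rangle=\mathbb E\langle a_v,D_j(v)\rangle$. Subtracting the two displays and summing over $j$ gives
$$T\,\mathbb Ef(\bar x)-\mathbb E\sum_tf_{v_t}(x_t)\le\mathbb E\sum_v\langle\bar a-a_v,D(v)\rangle+\mathbb E\sum_{j,v}\langle a_v^j-a_v^{j-1},D_j(v)\rangle.$$
Apply $\langle y,y'\rangle\le\frac{w_v}{2\gamma}|y|^2+\frac\gamma{2w_v}|y'|^2$ to each term. The bound $|\bar a-a_v|\le2\kappa G$, inequality (7) and $\sum_vw_v=1$ prove (6).

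**Step 3: the corrections control $\Psi$.** For any interval $I$ of indices, expanding the square gives
$$\frac12\Big|\sum_{t\in I}\xi_t\Big|_w^2\le\sum_{r,t\in I,\ r\le t-2}\langle\xi_r,\xi_t\rangle_w+\frac32\sum_{t\in I}|\xi_t|_w^2.$$
Use this for $\{1,\dots,T\}$ and for every block. With $p_t=\sum_vN_t(v)c_t(v)$, Step 1 yields
$$\Psi\le\sum_t\langle p_t,\Delta_t\rangle+3\gamma Q^2\sum_t\|\Delta_t\|^2.$$
Set $p_{T+1}=0$, and note that $p_1=0$. Summation by parts gives $\sum_t\langle p_t,\Delta_t\rangle=\sum_t\langle p_t-p_{t+1},x_t-x^*\rangle$. By construction, $b_t=p_t-\mathbb E[p_{t+1}\mid\mathcal F_t]$. Since $3\gamma Q^2=1/(4\eta)$,
$$\mathbb E\Psi\le\mathbb E\sum_t\Big[\langle b_t,x_t-x^*\rangle+\frac{\|\Delta_t\|^2}{4\eta}\Big]. \tag{8}$$

**Step 4: mirror descent.** Lemma 1 gives
$$\sum_t\langle g_t+b_t,x_t-x^*\rangle\le\frac{R^2}\eta-\sum_t\frac{\|\Delta_t\|^2}{2\eta}. \tag{9}$$
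No bound on the size of $b_t$ is needed here. By (5), $\mathbb E\sum_tf_{v_t}(x^*)=Tf^*$. Combine (6), (8), (9) and Lemma 2 with $\lambda=1/(4\eta)$. The terms $\|\Delta_t\|^2$ cancel, leaving
$$T\big(\mathbb Ef(\bar x)-f^*\big)\le\frac{R^2}\eta+\eta G^2(4T+30\kappa^2Q^2)=2GR\sqrt{4T+30\kappa^2Q^2}.$$
The error bound follows from $12\sqrt{30}<66$. Each block uses at most $16\Gamma+s\le17s$ expected hops. ∎

### A.3 Proof of Theorem 3

Put $T'=\lfloor8T\rfloor$. By Markov's inequality, the method stops within $T'$ hops with probability at least $7/8$.

**Step 1: pairs of sets.** Take $P'$, $\rho$ and $\phi_u$ from Lemma 4. Let $\theta_u$ be a median of $\phi_u$ under $\pi$, and let $\theta=(\theta_u)_u$. By convexity, $|\bar\phi-\theta|_\rho\le\frac1n\sum_v|\phi(v)-\theta|_\rho$. The triangle inequality then gives
$$\frac1n\sum_v|\phi(v)-\theta|_\rho\ge\Gamma/2.$$

Consider the levels $2^j\Gamma/4$, $j\ge0$, that do not exceed $2H$. By Lemma 4, their number $J$ satisfies $1\le J\le\log_2(16n)$. For each index $i=(u,j,\pm)$ with $\rho_u>0$, put $\rho_i=\rho_u$, $\delta_i=2^j\Gamma/4$ and
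$$A_i=\{v:\pm(\phi_u(v)-\theta_u)\ge\delta_i\},\qquad B_i=\{v:\pm(\phi_u(v)-\theta_u)\le0\}.$$
These two sets are disjoint, and $B_i$ contains at least $n/2$ nodes.

Let $S_v=\big(\sum_i\rho_i\delta_i^2\mathbf 1\{v\in A_i\}\big)^{1/2}$. Rounding each deviation of size at least $\Gamma/4$ down to a level gives $|\phi(v)-\theta|_\rho\le\Gamma/4+2S_v$. Hence $\frac1n\sum_vS_v\ge\Gamma/8$.

**Step 2: the walk alternates slowly.** Along a stationary $P'$-chain, the increments of $\phi_u$ have conditional mean at least $-1$. Let $U$ be the number of completed downcrossings, by time $T'$, of the gap of width $\delta_i$ that separates $A_i$ from $B_i$.

Sum the increments from each entrance into the upper set until the next entrance into the lower set, stopping at $T'$. This sum has mean at least $-T'$ and is at most $-\delta_iU+2H$. So $\mathbb EU\le(T'+2H)/\delta_i$.

Let $C_i$ count the successive passages from $B_i$ to $A_i$ made by the actual walk by time $T'$. A path with $C_i$ passages has at least $C_i-1$ downcrossings in either time direction. The reversal of a stationary $P$-path is a stationary $P^\top$-path. Since $\delta_i\le2H\le2T$, it follows that
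$$\mathbb EC_i\le\frac{T'+2H}{\delta_i}+1\le\frac{12T}{\delta_i}.$$
Put $k_i=\lceil96T/\delta_i\rceil\le98T/\delta_i$. Then $\mathbb P(C_i\ge k_i)\le1/8$.

**Step 3: the instance.** Set
$$m_i=2k_i,\qquad R_i=R\sqrt{\rho_i/(2J)},\qquad r_i=R_i/\sqrt{m_i},\qquad\epsilon_i=r_i/(4m_i).$$
Note that $\sum_iR_i^2=R^2$. Draw a uniformly random orthonormal family $\{z_{i,l}\}$, indexed by all $i$ and $1\le l\le m_i$. Define the *links*
$$\psi_{i,0}(x)=\big(r_i-\langle z_{i,1},x\rangle-\epsilon_i\big)_+,\qquad\psi_{i,l}(x)=\big(\langle z_{i,l}-z_{i,l+1},x\rangle-\epsilon_i\big)_+\quad(1\le l<m_i).$$
Let $E_i$ and $O_i$ be $m_i^{-1/2}$ times the sums of the even and the odd links. Links of equal parity have orthogonal gradients, so $E_i$ and $O_i$ are convex and $1$-Lipschitz. All links vanish at $\sum_{i,l}r_iz_{i,l}\in\mathcal X$. If $\langle z_{i,m_i},x\rangle\le\epsilon_i$, telescoping gives
$$E_i(x)+O_i(x)\ge\frac{r_i-(m_i+1)\epsilon_i}{\sqrt{m_i}}\ge\frac{R_i}{4k_i}.$$

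With the convention $0/0=0$, define
$$\alpha_{iv}=\frac G{\sqrt5}\,\frac{\sqrt{\rho_i}\,\delta_i\mathbf 1\{v\in A_i\}}{S_v},\qquad\bar\alpha_i=\frac1n\sum_v\alpha_{iv},\qquad f_v=\sum_i\big(\alpha_{iv}O_i+2\bar\alpha_i\mathbf 1\{v\in B_i\}E_i\big).$$
We have $\sum_i\alpha_{iv}^2\le G^2/5$, and hence $\sum_i\bar\alpha_i^2\le G^2/5$ by Jensen's inequality. Different indices $i$ use orthogonal subspaces, and $A_i\cap B_i=\emptyset$. So each $f_v$ is $G$-Lipschitz. Moreover,
$$f^*=0,\qquad f\ge\sum_i\bar\alpha_i(E_i+O_i),\qquad\sum_i\bar\alpha_i\sqrt{\rho_i}\,\delta_i=\frac G{\sqrt5\,n}\sum_vS_v\ge\frac{G\Gamma}{8\sqrt5}.$$
The oracle differentiates link by link, and uses the subgradient $0$ for a link whose value is zero.

**Step 4: hidden directions.** Give each $i$ a counter $\nu_i$, initially $0$. On every arrival at a node, including time $0$, increase $\nu_i$ by one if it is even and the node is in $B_i$, or if it is odd and the node is in $A_i$. The counters depend only on the walk. If $C_i<k_i$, then $\nu_i<m_i$ up to time $T'$. Call $z_{i,l}$ *revealed* when $l\le\nu_i$.

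Consider a modified run, cut off at time $T'$, in which the oracle uses only the links $\psi_{i,l}$ with $l<\nu_i$. Condition on the walk and on the method's randomness. At each time, the queries and the possible output are functions of the revealed vectors. Given those vectors, each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $d-m$, where $m=\sum_im_i$. Its squared inner product with any such point therefore has mean at most $R^2/(d-m)$.

There are at most $m(q+1)(T'+1)$ pairs of a vector and a point. For large $d$, Chebyshev's inequality and a union bound show that, with probability at least $3/4$, all of them satisfy $|\langle z_{i,l},x\rangle|\le\epsilon_i/2$.

On this event the true and modified runs coincide, by induction over the queries. Indeed, the links with $l>\nu_i$ vanish at the query. After the counter update, the current node does not hold the link $l=\nu_i$.

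Hence, for each $i$, the output satisfies $\langle z_{i,m_i},\hat x\rangle\le\epsilon_i$ with probability at least $1-\frac18-\frac18-\frac14=\frac12$. It follows that
$$\mathbb Ef(\hat x)\ge\sum_i\frac{\bar\alpha_iR_i}{8k_i}\ge\frac{R}{784\,T\sqrt{2J}}\sum_i\bar\alpha_i\sqrt{\rho_i}\,\delta_i\ge\frac{GR\,\Gamma}{6272\,T\sqrt{10J}}.$$
Some fixed orthonormal family attains this bound, which proves the first claim.

**Step 5: the statistical term.** This is the classical two-point argument. Let every $f_v(x)$ equal $\pm\beta\langle e_1,x\rangle$, with a common sign and $\beta=G/(12\sqrt T)$. Add $\mathcal N(0,G^2/2)$ noise to the first coordinate of the gradient.

For $q=1$, at most $9T$ queries occur by time $T'$. The two laws of the transcript have Kullback–Leibler divergence at most $36T\beta^2/G^2=1/4$. By Pinsker's inequality, their total variation distance is below $0.36$. So for one of the signs, with probability at least $0.32-1/8>1/6$, the method stops at a point with $f(\hat x)\ge0$. Since $f^*=-\beta R$, its expected error is at least $\beta R/6$. ∎

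### A.4 Proofs of Corollaries 2 and 3

For $\varepsilon\le GR$, both algorithms reach error $\varepsilon$ in $O(G^2R^2/\varepsilon^2+\kappa\Lambda GR/\varepsilon)$ expected hops. For fixed step sizes, the bounds in A.1 and A.2 are affine in $B(x^*,x_0)$. They therefore remain valid for a random start with $\mathbb EB(x^*,x_0)\le R^2$.

*Corollary 2.* The growth and Lipschitz conditions give $f(x_0)-f^*\le\varepsilon_0:=2G^2/\mu$. Let $\varepsilon_j=2^{-j}\varepsilon_0$. Stage $j$ starts from the previous output, with $R^2=\varepsilon_{j-1}/\mu$ and target error $\varepsilon_j$. It costs $O\big(G^2/(\mu\varepsilon_j)+\kappa\Lambda G/\sqrt{\mu\varepsilon_j}\big)$ hops. Sum these geometric series until $\varepsilon_j\le\varepsilon$. ∎

*Corollary 3.* We use the inexact proximal point method with $y_0=x_0$. The function $f+L|\cdot-y_j|^2$ is $L$-strongly convex and has convex components. Its minimizer $\hat y_j$ lies within distance $G/L$ of $y_j$. On the intersection of $\mathcal X$ with that ball, Assumption 2 holds with constant $3G$.

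Corollary 2 gives a point $y_{j+1}$ with expected error $\delta=\varepsilon^2/(16L)$ for this subproblem, using $O(G^2/\varepsilon^2+\Lambda G/\varepsilon)$ hops. By strong convexity,
$$\tfrac L2\,\mathbb E|y_j-\hat y_j|^2\le\mathbb E[f(y_j)-f(y_{j+1})]+\delta.$$
Take $K=\lceil16LF_0/\varepsilon^2\rceil$ and choose $y$ uniformly from $y_0,\dots,y_{K-1}$. Then $\mathbb E|\mathcal G(y)|^2\le8L(F_0/K+\delta)\le\varepsilon^2$. ∎

### A.5 Useful Lemmas

**Lemma 1 (Standard three-point inequality).** *If $y$ minimizes $\langle g,x\rangle+\sum_i\lambda_iB(x,z_i)$ over $\mathcal X$, with $\lambda_i\ge0$, then for every $x\in\mathcal X$,*
$$\langle g,y-x\rangle\le\sum_i\lambda_i\big[B(x,z_i)-B(x,y)-B(y,z_i)\big].$$

*Proof.* Optimality gives $\langle g,y-x\rangle\le\sum_i\lambda_i\langle\nabla\Phi(y)-\nabla\Phi(z_i),x-y\rangle$. Each inner product on the right equals the corresponding bracket. ∎

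**Lemma 2.** *For either algorithm and every $\lambda>0$,*
$$\mathbb E\big[f_{v_t}(x_t)-f_{v_t}(x^*)\big]\le\mathbb E\big[\langle g_t,x_t-x^*\rangle+\lambda\|\Delta_t\|^2\big]+G^2/\lambda.$$

*Proof.* By Lipschitz continuity, convexity and unbiasedness, the left side is at most
$$\mathbb E\big[G\|\Delta_t\|+\langle g_t,x_{t-1}-x^*\rangle\big]\le\mathbb E\big[\langle g_t,x_t-x^*\rangle+(G+\|g_t\|_*)\|\Delta_t\|\big].$$
Apply Young's inequality and $\mathbb E(G+\|g_t\|_*)^2\le4G^2$. ∎

**Lemma 3.** *From any node, a round of Algorithm 1 uses at most $2H\ln(2n)+3nk$ hops in expectation.*

*Proof.* Let $\sigma_v$ be the hitting time of $v$, and $\sigma_v^+$ the return time. We have $\sigma_v^m\le m!\sum_{0\le t_1\le\dots\le t_m}\mathbf 1\{\sigma_v>t_m\}$. The Markov property then gives Kac's bound $\mathbb E\sigma_v^m\le m!H^m$. With $\lambda=1/(2H)\le1/2$, we obtain $\mathbb Ee^{\lambda\sigma_v}\le2$ from any start.

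Stationarity gives $\mathbb P_v(\sigma_v^+>j)=n\,\mathbb P_\pi(\sigma_v=j)$. Therefore
$$\mathbb E_ve^{\lambda\sigma_v^+}=1+(e^\lambda-1)\,n\,\mathbb E_\pi e^{\lambda\sigma_v}\le e^{3n\lambda}.$$
By the strong Markov property, the time $Y_v$ of the $k$-th visit to $v$ satisfies $\mathbb Ee^{\lambda Y_v}\le2e^{3n\lambda(k-1)}$. Thus
$$\mathbb E\max_vY_v\le\lambda^{-1}\ln\sum_v\mathbb Ee^{\lambda Y_v}\le2H\ln(2n)+3n(k-1).$$
One further hop starts the next round. ∎

**Lemma 4.** *Every row and column of $Z$ has $\ell_1$-norm at most $\Gamma$, and $\max\{1/2,H/n\}\le\Gamma\le2H$. Moreover, there are $P'\in\{P,P^\top\}$ and a probability vector $\rho$ such that*
$$\Gamma=\frac1n\sum_v|\phi(v)-\bar\phi|_\rho.$$
*Here $\phi_u(v)\in[0,2H]$ is the mean time for $P'$ to hit $u$ from $v$, $\phi(v)=(\phi_u(v))_u$, $\bar\phi=\frac1n\sum_v\phi(v)$, and $|y|_\rho^2=\sum_u\rho_uy_u^2$.*

*Proof.* The $\ell_1$ bounds follow from the Cauchy–Schwarz inequality. A row of $I-\Pi=(I-P)Z$ has $\ell_1$-norm at least $1$ and at most $2\Gamma$, so $\Gamma\ge1/2$.

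By (1), the solution of the hitting-time equations is $h(v,u)=n(Z_{uu}-Z_{vu})$. This gives $H\le n\Gamma$. The chain $P^\top$ has deviation matrix $Z^\top$, so it has the same commute times as $P$. Its mean hitting times are therefore at most $2H$.

The function $\sum_{u,v}\rho_uA_{uv}^2/w_v$ is linear in $\rho$ and convex in $w$. The minimax theorem, followed by minimization over $w$, gives
$$\|A\|_\diamond=\max_\rho\sum_v\Big(\sum_u\rho_uA_{uv}^2\Big)^{1/2}. \tag{10}$$
Choose $P'$ so that its deviation matrix $Z'$ satisfies $\|Z'^\top\|_\diamond=\Gamma$. Since $\bar\phi_u-\phi_u(v)=nZ'_{vu}$, formula (10) is the claimed identity. It also shows that $\Gamma\le2H$. ∎

**Lemma 5 (Reset).** *From any node, a randomized stopping rule reaches an exactly uniform node in at most $16\Gamma$ expected hops.*

*Proof.* Let $r=\lceil4\Gamma\rceil$ and $K=\frac1r\sum_{i<r}P^i$. By (1),
$$K-\Pi=(I-P^r)Z/r=Z(I-P^r)/r.$$
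By Lemma 4, each row and each column of $K$ is within $\ell_1$-distance $1/2$ of $\pi$. Hence $\sum_y\min\{K_{uy},K_{yv}\}\ge1/2$. The Cauchy–Schwarz inequality then gives $(K^2)_{uv}\ge1/(4n)$.

A trial from $u$ follows the walk for $U+U'$ hops, where $U$ and $U'$ are independent and uniform on $\{0,\dots,r-1\}$. If it ends at $v$, stop with probability $1/(4n(K^2)_{uv})$. Otherwise begin a new trial from $v$. Whatever the past, a trial stops at each node with probability exactly $1/(4n)$. So the final node is uniform and independent of the history before the reset. The expected number of hops is $4(r-1)\le16\Gamma$. ∎
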